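# Polarization of the dominant face of the two-user multiple-access channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** When both users of a multiple-access channel with a prime input alphabet apply Arıkan's transform, and symbols with equal indices are decoded together, part of the dominant face of the rate region is in general lost. We ask where this part goes. It is shown that it reappears between symbols with unequal indices, and that in the limit the whole face is carried by a measure-preserving bijection between indices of the two users. If the alphabet size is odd, no interleaving of the two users' symbols retains asymptotically more of the face than the usual one. For binary inputs this is false: there is a channel on which the usual order retains one point and a shifted order retains a segment. For linear (erasure-type) channels the lost part, if any, is spread over $n^{\log_2e+o(1)}$ of the $n^2$ pairs of indices, where $n$ is the block length.

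## I. Introduction

Şaşoğlu, Telatar and Yeh [2] extended Arıkan's polarization [1] to two-user multiple-access channels (MACs). Each user transforms $n$ symbols, and the receiver decodes the pairs $(U_1,V_1),(U_2,V_2),\dots$ in turn. The channels seen by these pairs approach five extremals. Only one of them, the *pure contention* channel, can serve either user but not both, so it alone gives width to the dominant face. The sum rate is preserved, but the face usually shrinks.

Nasser and Telatar determined exactly when it does not shrink [4], and found linear channels on which it shrinks to a point [5]. Every point of the face can still be reached, by rate splitting [2] or by interleaving the users' symbols in an order that depends on the point [6], [7]. These results do not say what becomes of the contention that disappears, and that is the question of this note.

We will look at all $n^2$ pairs $(U_i,V_j)$. Their total contention is conserved exactly, and for every MAC with a prime input alphabet it concentrates on the graph of a bijection. Each contested index of one user thus has a partner among the indices of the other, located to within $o(n)$.

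One might then hope to recover the loss by decoding partners together. We will see that this gains nothing asymptotically when the alphabet size is odd, and that it sometimes helps when the inputs are binary. For linear channels we also find how thinly the lost contention is spread: the pairs that carry it hold $n^{-0.4426\ldots+o(1)}$ each, whatever the channel and the alphabet.

## II. Preliminaries

Let $q$ be a prime and let $P\colon\mathbb F_q\times\mathbb F_q\to\mathcal Y$ be a MAC with a finite output alphabet. Its inputs $X,W$ are independent and uniform, and information is measured to the base $q$. On the dominant face of the corresponding rate region, $R_1$ ranges from $I(X;Y)$ to $I(X;YW)$. We call the width
$$C(P):=I(X;YW)-I(X;Y)=I(X;W\mid Y)$$
the *contention* of $P$. As in [2], $P[U]$ and $P[U|V]$ denote the channels $X\to Y$ and $X\to YW$. The channels $P[V]$ and $P[V|U]$ are defined likewise.

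We identify a sequence $s\in\{-,+\}^{\mathbb N}$ with a point of $[0,1]$ by reading $-,+$ as the binary digits $0,1$ (cf. [9]). Its first $\ell$ signs form the word $s^\ell$. The interval of sequences beginning with a word $\mathbf s$ is $[\mathbf s]$, and $\lambda$ is Lebesgue measure.

Two known results will be used throughout. First [1], [3], let $Q$ be a single-user channel with input $\mathbb F_q$ and polar transforms $Q^-,Q^+$. Then $I(Q^-)\le I(Q^+)$, and $I(Q^{s^\ell})$ is a martingale under $\lambda$ that converges almost everywhere to $0$ or $1$. Writing $G(Q)$ for the set where the limit is $1$, we have
$$\lambda\bigl(G(Q)\cap[\mathbf s]\bigr)=2^{-\ell}I(Q^{\mathbf s}),\qquad \mathbf s\in\{-,+\}^\ell. \tag{1}$$
Second [2], along almost every sign sequence, the rate regions of the MACs $U_iV_i\to Y^nU^{i-1}V^{i-1}$ converge to one of five regions. The contention is $1$ for the pure contention region and $0$ for the other four.

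## III. Polarization

Use $P$ twice, with inputs
$$X_1=U_1+U_2,\quad X_2=U_2,\qquad W_1=V_1+V_2,\quad W_2=V_2.$$
Applying the chain rule to each user gives
$$
\begin{aligned}
2C(P)&=I(U_1U_2;V_1V_2\mid Y^2)\\
&=I(U_1;V_1\mid Y^2)+I(U_2;V_2\mid Y^2U_1V_1)\\
&\quad+I(U_2;V_1\mid Y^2U_1)+I(U_1;V_2\mid Y^2V_1).
\end{aligned}\tag{2}
$$
The first two terms are the contentions of the two channels synthesized in [2]. The last two are the loss studied in [4]. They too are contentions of MACs, and we keep all four.

**Definition 1.** The *children* of $P$ are the MACs
$$
\begin{aligned}
P^{-,-}&\colon U_1V_1\to Y^2, & P^{+,+}&\colon U_2V_2\to Y^2U_1V_1,\\
P^{+,-}&\colon U_2V_1\to Y^2U_1, & P^{-,+}&\colon U_1V_2\to Y^2V_1.
\end{aligned}
$$
The steps $(+,-)$ and $(-,+)$ are called *mixed*. For $\mathbf s,\mathbf t\in\{-,+\}^\ell$, the channel $P^{\mathbf s,\mathbf t}$ is obtained by taking the steps $(s_1,t_1),\dots,(s_\ell,t_\ell)$ in turn.

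Let $n=2^\ell$, and let $U^n,V^n$ be the inputs of the two users' polar encoders. If $\mathbf s,\mathbf t$ are the binary expansions of $i-1,j-1$, then $P^{\mathbf s,\mathbf t}$ is the channel
$$P_{ij}\colon U_iV_j\to Y^nU^{i-1}V^{j-1}.$$
This follows by induction, since a block of length $2n$ consists of two independent blocks of length $n$, with inputs $(U_{2i-1}+U_{2i})_i$ and $(U_{2i})_i$, and similarly for $V$.

By (2), there is a measure $\mu=\mu_P$ of total mass $C(P)$ with
$$\mu([\mathbf s]\times[\mathbf t])=2^{-\ell}C(P^{\mathbf s,\mathbf t}).$$
By the chain rule, each row and column of the array $C(P_{ij})$ sums to at most $1$. Both marginals of $\mu$ are therefore at most $\lambda$, and we may regard $\mu$ as a measure on the unit square. The width retained by the scheme of [2] is the mass of the diagonal,
$$\kappa(P):=\lim_{\ell\to\infty}\frac1n\sum_iC(P_{ii})=\mu\{s=t\}.$$

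The indices whose fate depends on what is known about the other user form the sets
$$\mathcal D_1=G(P[U|V])\setminus G(P[U]),\qquad \mathcal D_2=G(P[V|U])\setminus G(P[V]).$$
The measure $\mu$ pairs them off.

**Theorem 2.** *After the removal of null sets, there is a measure-preserving bijection $\Pi\colon\mathcal D_1\to\mathcal D_2$ such that $\mu$ is the image of $\lambda|_{\mathcal D_1}$ under $s\mapsto(s,\Pi(s))$. For $s\in\mathcal D_1$, $t\in[0,1]$ and $i=\lceil sn\rceil$,*
$$\lim_{\ell\to\infty}I\bigl(U_i;Y^nU^{i-1}V^{\lfloor tn\rfloor}\bigr)=\begin{cases}0&t<\Pi(s),\\ 1&t>\Pi(s).\end{cases}$$
*The same holds for the second user, with $\Pi^{-1}$ in place of $\Pi$.*

**Remark 3.** Of two partners, the one decoded well before the other sees a useless channel, and the other sees a perfect one. The bijection does not depend on the decoding order. The measure $\mu$ is a partial version of a permuton [12].

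*Proof of Theorem 2.* Fix a dyadic rational $t=j/2^k$. For $\ell\ge k$ and $i=\lceil sn\rceil$, put
$$f^t_\ell(s)=I(U_i;Y^nU^{i-1}V^{tn}).$$
We use Arıkan's observation [6] that doubling the block length polarizes such channels. On the $i_0$th dyadic interval of length $2^{-k}$ we have $f_\ell^t(s)=I(Q^{s_{k+1}\cdots s_\ell})$, where $Q$ is the channel $U_{i_0}\to Y^{2^k}U^{i_0-1}V^j$. Hence $f^t_\ell$ is a martingale that converges almost everywhere to the indicator of
$$G_t:=\{s\colon f^t_\ell(s)\to1\}.$$
These sets increase with $t$, and $G_1\setminus G_0=\mathcal D_1$.

The chain rule gives $\sum_{j'\le tn}C(P_{ij'})=f_\ell^t-f_\ell^0$. Consequently
$$\mu(A\times[0,t])=\lambda\bigl(A\cap(G_t\setminus G_0)\bigr) \tag{3}$$
for dyadic intervals $A$, and so for all Borel sets. In particular $\lambda(G_{t'}\setminus G_t)\le t'-t$ for $t'>t$.

For $s\in\mathcal D_1$ define $\Pi(s)=\inf\{t\text{ dyadic}\colon s\in G_t\}$. Then $\{\Pi\le t\}$ equals $G_t\setminus G_0$ up to a null set, and (3) says that $\mu$ is the claimed image measure. The limit formula follows by monotonicity in $t$.

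Exchanging the users gives a map $\Pi'$ such that $\mu$ is also the image of $\lambda|_{\mathcal D_2}$ under $t\mapsto(\Pi'(t),t)$. Thus $t=\Pi(s)$ and $s=\Pi'(t)$ hold $\mu$-almost everywhere. The two maps are therefore inverse to each other outside null sets, and they carry one marginal of $\mu$ to the other. ∎

## IV. Decoding orders

A *decoding order* is a sequence of steps, each of which decodes the next $U$, the next $V$, or both together. A joint step sees a MAC $P_{ij}$, while the rate region of any other step is a segment on one axis. Add the regions of all the steps and divide by $n$, as in [2]. The result has a dominant face of width
$$\frac1n\sum_{\text{joint steps }(i,j)}C(P_{ij}).$$
Let $\kappa^*(P)$ be the upper limit, as $\ell\to\infty$, of the maximum of this width over all orders. Clearly $\kappa\le\kappa^*\le C$.

**Theorem 4.**

- *(a) If $q$ is odd, then $\kappa^*(P)=\kappa(P)$ for every $P$.*
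- *(b) If $q=2$, there is a $P$ with $\kappa(P)=0$ and $\kappa^*(P)>0$.*

The proof rests on three auxiliary results. The first shows that an order can gain only by following a dyadic translate of the diagonal. Call $S\subset[0,1]^2$ *increasing* if $(s-s')(t-t')\ge0$ for all $(s,t),(s',t')\in S$.

**Lemma 5.** *If $S$ is compact and increasing, then $s-t$ is a dyadic rational for $\mu$-almost every $(s,t)\in S$.*

*Proof.* Let $E=\{s\in\mathcal D_1\colon(s,\Pi(s))\in S\}$ and $F=\Pi(E)$. On $E$ the map $\Pi$ is increasing and measure preserving, so
$$\lambda(E\cap[s,s'])=\lambda\bigl(F\cap[\Pi(s),\Pi(s')]\bigr),\qquad s<s'\text{ in }E.$$
For almost every $s\in E$, the points $s$ and $t=\Pi(s)$ are non-dyadic density points of $E$ and $F$. Fix such a pair. The identity above then gives
$$\Pi(s')-t=(1+o(1))(s'-s)\qquad\text{as }s'\to s\text{ in }E. \tag{4}$$

Write $s=(i-1+u)/n$ and $t=(j-1+v)/n$ with $u,v\in(0,1)$, and suppose that $\beta:=u-v\ge0$. Let $Q=P_{ij}[U]$. Then $G(Q)$ is the part of $G_{(j-1)/n}$ in the $i$th dyadic interval, rescaled to $[0,1]$. The set $E$ fills all but a fraction $o(1)$ of this interval. By (4), a point $(i-1+u')/n$ of $E$ in it has the partner $(j-1+u'-\beta+o(1))/n$.

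Hence $G(Q)$ differs from $[0,\beta]$ by a set of measure $o(1)$, and (1) yields
$$0\ge I(Q^-)-I(Q^+)=2\min(\beta,1-\beta)+o(1).$$
When $u<v$ we argue in the same way for the second user. It follows that the distance from $2^\ell(s-t)$ to the nearest integer tends to $0$. This distance doubles at each step while it is below $1/4$, so it is eventually $0$. ∎

**Lemma 6.** *For odd $q$ there is a $c_q>0$ such that $C(P_{ij})\le1-c_q$ for all $P$, all $n$ and all $i\ne j$.*

*Proof.* See Appendix A. ∎

**Proposition 7.** *There is a binary-input MAC with $\kappa(P)=0$ and $\kappa(P^{+,-})>0$.*

*Proof.* See Appendix B. ∎

*Proof of Theorem 4.* (a) Let $S_\ell$ be the union of the closed dyadic squares of the joint steps of a best order. We may assume that it is nonempty. Pass to a subsequence along which $\mu(S_\ell)\to\kappa^*(P)$ and $S_\ell$ converges in the Hausdorff metric to a compact set $S$. The joint steps increase in both indices, so $S$ is increasing. Every neighborhood of $S$ eventually contains $S_\ell$, so $\kappa^*(P)\le\mu(S)$.

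By Lemma 5, at almost every point of $S$ the sequences $s$ and $t$ agree from some place on. The pairs that begin with given words $\mathbf s\ne\mathbf t$ of length $k$ and agree afterwards have mass $2^{-k}\kappa(P^{\mathbf s,\mathbf t})$. The contention of the channels $P^{\mathbf s r^\ell,\mathbf t r^\ell}$ tends to $0$ or $1$ for almost every $r$, and Lemma 6 excludes the value $1$. So this mass is zero, and $\mu(S)\le\mu\{s=t\}=\kappa(P)$.

(b) Take $P$ from Proposition 7. Decode $U^{n/2}$, then the pairs $(U_{n/2+j},V_j)$ for $j\le n/2$, and then the remaining $V$'s. The width of this order tends to $\frac12\kappa(P^{+,-})>0$. ∎

## V. Rate of decay

Call $P$ *linear* if, given any output, $(X,W)$ is uniform on a coset of a subspace of $\mathbb F_q^2$. The receiver then learns some linear forms of the inputs and nothing else. This is the analogue of the erasure channel, and includes the combinations of linear channels studied in [5].

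**Theorem 8.** *Let $P$ be linear, with $q$ any prime. For $\mu$-almost every $(s,t)$ with $s\neq t$,*
$$\lim_{\ell\to\infty}\frac1\ell\log_2C\bigl(P^{s^\ell,t^\ell}\bigr)=1-\log_2e=-0.4426\ldots$$

**Remark 9.** Suppose $P$ is linear and $\kappa(P)<C(P)$. The dyadic square of side $1/n$ around a typical off-diagonal point has mass $n^{-\log_2e+o(1)}$, so the lost part of $\mu$ has Hausdorff dimension $\log_2e$. For each $\epsilon>0$, some $n^{\log_2e+\epsilon}$ pairs carry almost all of $\sum_{i\ne j}C(P_{ij})$, and any $n^{\log_2e-\epsilon}$ pairs carry a vanishing fraction of it.

To prove the theorem we describe a linear MAC by its *state*, the list of the following probabilities.

| The receiver learns | nothing | only $X$ | only $W$ | both | only $W+kX$, $k\ne0$ |
|---|---|---|---|---|---|
| Probability | $a$ | $b$ | $c$ | $d$ | $g_k$ |

Put $g=\sum_{k\ne0}g_k=C(P)$, $g_0=c$ and $z=c+g$. The children of a linear MAC are linear, and we mark their probabilities with primes.

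As in [5], the step $(-,-)$ intersects the two spaces of known forms, and $(+,+)$ adds them. After $(+,-)$, the symbol $U_2$ is known exactly when $X$ was known in one of the two uses. A form involving $V_1$ is known exactly when both uses gave a form involving $W$. The forms $W+kX$ and $W+k'X$ combine to $V_1+(k-k')U_2$. Thus
$$
\begin{aligned}
(-,-)&\colon\quad d'=d^2,\quad b'=b^2+2bd,\quad g_k'=g_k^2+2g_kd,\\
(+,+)&\colon\quad a'=a^2,\quad b'=b^2+2ba,\quad g_k'=g_k^2+2g_ka,\\
(+,-)&\colon\quad a'=a^2+2az,\quad d'=d^2+2dz,\quad g'_k=\textstyle\sum_mg_mg_{m+k},
\end{aligned}\tag{5}
$$
where $k$ and $m$ range over all of $\mathbb F_q$. The step $(-,+)$ is obtained by exchanging the users.

Arrange the first four probabilities in a table
$$w_{--}=d,\quad w_{-+}=b,\quad w_{+-}=c,\quad w_{++}=a,$$
with row sums $x_\sigma$, column sums $y_\tau$ and determinant $D=ad-bc$. Then $x_-=I(P[U])$, $x_+=1-I(P[U|V])$ and $x_-+x_+=1-g$, and similarly for $y$. From (5) and a direct expansion, for each step $(\sigma,\tau)$,
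$$2w_{\sigma\tau}g\le g'\le2w_{\sigma\tau}g+g^2,\qquad |w_{\sigma\tau}-x_\sigma y_\tau|\le|D|+g. \tag{6}$$

We may assume $C(P)>0$. When $(s,t)$ is drawn from $\mu/C(P)$, the states of $P_\ell:=P^{s^\ell,t^\ell}$ form a Markov chain. It takes the step $(\sigma,\tau)$ with probability $p_{\sigma\tau}=g'/(2g)$. The next lemma says that one mixed step is enough to make the users decouple eventually.

**Lemma 10.** *Almost surely on the event $s\ne t$, both $g$ and $D$ tend to $0$ along the chain.*

*Proof.* See Appendix C. ∎

*Proof of Theorem 8.* Each step adds $1+\log_2p_{\sigma\tau}$ to $\log_2g$. This increment has bounded conditional variance, and its conditional mean is $1$ minus the entropy of $p$ in bits. Let $h$ be the binary entropy function, also in bits. By Lemma 10, (6) and the strong law for martingales, almost surely on $s\ne t$,
$$\frac1\ell\log_2C(P_\ell)=1-\frac1\ell\sum_{k<\ell}\Bigl[h\bigl(I(P_k[U])\bigr)+h\bigl(I(P_k[V])\bigr)\Bigr]+o(1). \tag{7}$$

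We evaluate the average with the erasure thresholds of [8]. Let $F_-(x)=x^2$ and $F_+(x)=2x-x^2$, and put
$$\theta(s)=\inf\{x\in[0,1]\colon F_{s_\ell}\circ\dots\circ F_{s_1}(x)\to1\}.$$
For an erasure channel $Q$ we have $\{\theta<I(Q)\}\subset G(Q)\subset\{\theta\le I(Q)\}$. Hence, by (1), $\theta$ is uniformly distributed under $\lambda$.

Let $T$ be the shift. Given the first $k$ steps, $(T^ks,T^kt)$ has law proportional to $\mu_{P_k}$. Both $P_k[U]$ and $P_k[U|V]$ are erasure channels, so Theorem 2 applied to $P_k$ gives, almost surely,
$$I(P_k[U])\le\theta(T^ks)\le I(P_k[U|V])=I(P_k[U])+C(P_k).$$
Since $C(P_k)\to0$, we may replace $I(P_k[U])$ by $\theta(T^ks)$ in (7). The ergodic theorem gives
$$\frac1\ell\sum_{k<\ell}h\bigl(\theta(T^ks)\bigr)\to\int_0^1h(x)\,dx=\tfrac12\log_2e$$
for $\lambda$-almost every $s$. This also holds $\mu$-almost everywhere, because the marginals of $\mu$ are at most $\lambda$. The second user contributes the same amount. ∎

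## VI. Discussion

Polarization moves contention off the diagonal without destroying it. At the scale of $n$, what has moved lies on the graph of a bijection. For odd $q$, no decoding order recovers a positive fraction of it. The same is true of linear binary channels, since by Remark 9 the at most $n$ joint steps of an order are too few. The channel of Theorem 4(b) is therefore necessarily not linear.

Theorem 8 is proved only for linear channels. For a general MAC with odd $q$, Lemma 6 keeps the off-diagonal contentions away from $1$, but we have not shown that they tend to $0$ $\mu$-almost everywhere. Do they? If so, is $\log_2e$ the smallest possible dimension? For binary inputs, Appendix B is a perturbation argument and gives only a positive gain. It would be interesting to know how large $\kappa^*-\kappa$ can be.

## Appendix A: Proof of Lemma 6

Call a MAC *reflective* if there are a function $a$ and a permutation $r$ of the outputs such that $(X+a(Y),-W,r(Y))$ has the same law as $(X,W,Y)$.

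Every $P^{+,-}$ is reflective, because exchanging the two channel uses sends
$$(U_2,V_1;\,Y_1,Y_2,U_1)\quad\text{to}\quad(U_2+U_1,-V_1;\,Y_2,Y_1,-U_1).$$
All children of a reflective MAC are reflective. Indeed, applying the symmetry to both uses negates $V_1,V_2$ and shifts $U_1,U_2$ by functions of $Y^2$.

If $i\ne j$, some step leading to $P_{ij}$ is mixed, and by exchanging the users we may take it to be $(+,-)$. It therefore suffices to bound the contention of a mixed child of any MAC, and that of an unmixed child of a reflective MAC.

Let $(X_1,W_1)$ and $(X_2,W_2)$ be independent, with arbitrary laws $M$ and $M'$ on $\mathbb F_q^2$. Let $\phi_{\sigma\tau}(M,M')$ be the term of (2) that belongs to the step $(\sigma,\tau)$, with $Y^2$ omitted. It is continuous, is at most $1$, and is unchanged when $M$ or $M'$ is translated. It equals $1$ only if the two symbols are uniform and determine each other, for every possible value of the conditioning variables.

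Write $\bar M$ for the image of $M$ under $(x,w)\mapsto(x,-w)$. We claim that, for every $M$,
$$\phi_{+-}(M,M),\quad\phi_{-+}(M,M),\quad\phi_{--}(M,\bar M),\quad\phi_{++}(M,\bar M)\quad\text{are less than }1. \tag{8}$$

(i) Let $M'=M$. Given $U_1=0$ and any possible value of $U_2$, the value $V_1=0$ is possible. If $U_2$ determined $V_1$ on the event $U_1=0$, then $V_1$ would vanish there and would not be uniform. This settles $\phi_{+-}$, and $\phi_{-+}$ is symmetric.

(ii) Let $M'=\bar M$. For every $(x,w)$ in the support of $M$, the value $(U_1,V_1)=(0,2w)$ is possible. If $U_1$ determined $V_1$, then, as $q$ is odd, only one $w$ would occur, and $V_1$ would be constant. This settles $\phi_{--}$.

(iii) Again let $M'=\bar M$. On the event $U_1=0$, exchanging $W_1$ with $-W_2$ takes possible outcomes to possible outcomes and fixes $(U_1,V_1,U_2)$. If this triple determined $V_2=W_2$, we would have $W_1=-W_2$ on that event. Then $V_2=-V_1/2$ would not be uniform given $(U_1,V_1)$. This settles $\phi_{++}$.

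By compactness there is an $\epsilon>0$ such that the quantities in (8) stay below $1-\epsilon$ when the second argument is moved by at most $\epsilon$ in total variation. Partition the laws on $\mathbb F_q^2$ into $K$ sets of diameter at most $\epsilon$. Both $\epsilon$ and $K$ depend only on $q$.

Now let $M_y$ be the posterior law of the inputs of the parent channel. A child has contention $E\,\phi_{\sigma\tau}(M_{Y_1},M_{Y_2})$. If the parent is reflective, this also equals $E\,\phi_{\sigma\tau}(M_{Y_1},\bar M_{Y_2})$, since $r$ preserves the law of $Y$ and $M_{r(y)}$ is a translate of $\bar M_y$. The laws $M_{Y_1}$ and $M_{Y_2}$ are independent and identically distributed, so they fall in the same part with probability at least $1/K$. In both cases the contention is thus at most $1-\epsilon/K$. ∎

## Appendix B: Proof of Proposition 7

Entropies in this appendix are in nats, and $H(Q)$ is the conditional entropy of a uniform input given the output.

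*A family of channels.* For a finitely supported, symmetric, positive measure $A$ on $\mathbb R$, put $|A|=\int\cosh L\,dA(L)$. If $|A|\le1$, let $Q_A$ be the binary-input channel that on input $x$ emits $L$ with probability $e^{(-1)^xL}A(\{L\})$, and otherwise reveals $x$. Then
$$H(Q_A)=\int\eta\,dA,\qquad\eta(L)=\cosh L\,\ln(2\cosh L)-L\sinh L.$$
We call binary-input channels *equivalent* if their absolute log-likelihood ratios have the same law. Equivalent channels have the same values $I(Q^{\mathbf s})$.

Given $|A|+|B|=1$, define $P$ as follows. On input $(x,w)$ it emits
$$
\begin{aligned}
(1,L,w)\quad&\text{with probability }e^{(-1)^xL}A(\{L\}),\\
(2,L,x+w)\quad&\text{with probability }e^{(-1)^xL}B(\{L\}).
\end{aligned}
$$
The channel $W\to Y$ is equivalent to $Q_B$, and the channel $X+W\to Y$ to $Q_A$. One of $W$ and $X+W$ is always known, so they are independent given $Y$. The same then holds for $V^n$ and $U^n+V^n$ given $Y^n$, and the two sequences polarize separately. Pure contention arises exactly where $U_i+V_i$ becomes known and $V_i$ does not. Hence
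$$\kappa(P)=\lambda\bigl(G(Q_A)\setminus G(Q_B)\bigr). \tag{9}$$

In $P^{+,-}$, half the log-likelihood ratio of $U_2$ is $(-1)^{U_1}L_1+L_2$. Two outputs of the same type reveal $V_1$, and two of different types reveal $U_2+V_1$. So (9) holds for $P^{+,-}$ with $A,B$ replaced by
$$A'=A*A+B*B,\qquad B'=2A*B.$$
By (1), it is enough to arrange that $G(Q_A)\subset G(Q_B)$ and $H(Q_{A'}^{-+})<H(Q_{B'}^{-+})$.

*The first condition.* Give the input the law $(p,1-p)$, and let $\psi(p)$ be the mutual information across $Q_B$ minus that across $Q_A$. Differentiating twice,
$$\psi''(p)=-\frac1{p(1-p)}\int\frac{d(A-B)(L)}{pe^L+(1-p)e^{-L}}.$$
The last denominator is a positive multiple of a translate of $\cosh L$. So $\psi$ is concave if
$$\operatorname{sech}*(A-B)\ge0. \tag{10}$$
Concavity of $\psi$ means that $Q_B$ is less noisy than $Q_A$ [11]. By a theorem of Sutter and Renes [10, Theorem 10], this implies $I(Q_B^{\mathbf s})\ge I(Q_A^{\mathbf s})$ for all $\mathbf s$. Thus (10) gives $\kappa(P)=0$.

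*The second condition.* Let $R$ have equal atoms at $\pm1,\dots,\pm7$, scaled so that $|R|=\frac12$. Let $\Delta=\Delta^+-\Delta^-$ be a finitely supported, symmetric, signed measure, to be chosen. For small $\epsilon>0$ put
$$A=\nu R+\epsilon\Delta^+,\qquad B=\nu R+\epsilon\Delta^-,\qquad \nu=1-\epsilon|\Delta^+|-\epsilon|\Delta^-|.$$
Then $|A|+|B|=1$, $A-B=\epsilon\Delta$ and $A'-B'=\epsilon^2\Delta*\Delta$. As $\epsilon\to0$, both $A'$ and $B'$ tend to $M:=2R*R$.

Write $Q\boxplus Q'$ for the channel from the sum of two independent uniform inputs to the two outputs. The chain rule gives
$$
\begin{aligned}
H(Q_{A_1}\boxplus Q_{A_2})&=H(Q_{A_1})+H(Q_{A_2})-\int\eta\,d(A_1*A_2),\\
H(Q^{-+})&=2H(Q^{\boxplus2})-H(Q^{\boxplus4}).
\end{aligned}
$$
Let $M_3$ be the symmetric measure for which $Q_{M_3}$ is equivalent to $Q_M^{\boxplus3}$, and put $N=M_3-M$. In the second identity, change $Q_{B'}$ into $Q_{A'}$ one factor at a time, and evaluate each change by the first identity. The terms $\int\eta\,d(A'-B')$ cancel, leaving
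$$H(Q_{A'}^{-+})-H(Q_{B'}^{-+})=4\epsilon^2\bigl(J(\Delta)+o(1)\bigr),\qquad J(\Delta):=\int\eta\,d(\Delta*\Delta*N).$$
It remains to find $\Delta$ with $\operatorname{sech}*\Delta\ge0$ and $J(\Delta)<0$.

*The measure $N$.* We claim that $N(\mathbb Z)<0$. The measure $M$ is supported on $\mathbb Z$, has $M(\{0\})=M(\mathbb R)/14$, and satisfies $|M|=\frac12$. Among three uses of $Q_M$, the case in which exactly two reveal their inputs contributes $\frac34M$ to $M_3$.

If fewer than two do so, the result $L$ satisfies $\tanh L=\pm\prod_k\tanh L_k$, with two or three integers $L_k$. The outcomes in which some $L_k=0$ contribute at most $3M(\{0\})$. In all other outcomes $L\notin\mathbb Z$. Otherwise, since $e^2$ is transcendental, the relation would be an identity between rational functions of the form $(\zeta^m-1)/(\zeta^m+1)$, $m\ne0$. Its two sides would vanish to different orders at $\zeta=1$. Therefore
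$$N(\mathbb Z)\le\bigl(\tfrac34+\tfrac3{14}-1\bigr)M(\mathbb R)<0.$$

Let $\hat N(\xi)=\int e^{i\xi L}dN(L)$, a bounded real function. The Cesàro means of $\hat N(2\pi m)$, $m\ge1$, tend to $N(\mathbb Z)$. So $\hat N(\xi)\le\frac12N(\mathbb Z)$ for arbitrarily large $\xi$, and we can fix $\xi_0>0$ with
$$\hat N(0)+\frac{\cosh(\pi\xi_0/2)}{2(1+\xi_0^2)}\,\hat N(\xi_0)<0. \tag{11}$$

*The measure $\Delta$.* We first let $\Delta$ have the density $\pi^{-1}\operatorname{Re}f(L+i\pi/2)$, where
$$f(L)=(1+\cos\xi_0L)\,e^{-L^2/(2\Lambda^2)}.$$
This density is even and has Gaussian tails, and $\hat\Delta(\xi)=\pi^{-1}\cosh(\pi\xi/2)\hat f(\xi)$. The transform of $\operatorname{sech}$ is $\pi\operatorname{sech}(\pi\xi/2)$, so $\operatorname{sech}*\Delta=f\ge0$. Moreover $\eta-\eta''=\operatorname{sech}$, whence
$$J(\Delta)=\frac1{2\pi}\int\hat\eta\,\hat\Delta^2\hat N\,d\xi=\frac1{2\pi^2}\int\hat f(\xi)^2\,\frac{\cosh(\pi\xi/2)}{1+\xi^2}\,\hat N(\xi)\,d\xi.$$
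The function $\hat f$ is a sum of Gaussians of width $1/\Lambda$ at $0$ and $\pm\xi_0$, with heights in the ratio $1:\frac12:\frac12$. As $\Lambda\to\infty$, the quotient $J(\Delta)/\Lambda$ thus tends to a positive multiple of the left side of (11). Fix $\Lambda$ with $J(\Delta)<0$.

Finally we make the support finite. Adding a small positive atom at $0$ keeps $J<0$ and makes
$$\int\frac{\cosh L_0}{\cosh(L+L_0)}\,d\Delta(L)$$
bounded away from zero, uniformly in $L_0$. These integrands are at most $e^{|L|}$ and are equicontinuous on bounded intervals, while $\eta$ is bounded and uniformly continuous. Truncating $\Delta$ far out and rounding it to a fine symmetric grid therefore preserves both inequalities. ∎

## Appendix C: Proof of Lemma 10

By (6), the transition probabilities extend continuously to states with $g=0$, by setting $p_{\sigma\tau}=w_{\sigma\tau}$. Consider the compact set of states
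$$\mathcal O=\Bigl\{\max_{k\ne0}g_k\le\max(b,c)\Bigr\}.$$
The step $(+,-)$ gives $g_k'\le g_0'=c'$, by (5) and the Cauchy–Schwarz inequality. So every mixed step leads into $\mathcal O$. The unmixed steps preserve the order among $b$ and the $g_k$, as noted in [5] for $q=2$. The chain therefore stays in $\mathcal O$ after its first mixed step, and we may assume that it starts there, with $g>0$.

We will construct an open set $\mathcal B$ from which $g$ and $D$ tend to $0$ along every sequence of steps, and then show that the chain reaches it.

*(i) The set $\mathcal B$.* For each step, consider the following two events concerning the output.

| Step | $A$ | $B$ |
|---|---|---|
| $(-,-)$ | $X$ is known | $W$ is known |
| $(+,+)$ | $X$ is unknown even given $W$ | $W$ is unknown even given $X$ |
| $(+,-)$ | $X$ is unknown | $W$ is known given $X$ |
| $(-,+)$ | $X$ is known given $W$ | $W$ is unknown |

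Each event holds for the child exactly when it holds for both uses of the parent. The step therefore multiplies the covariance of $A$ and $B$ by $\Pr(A\cap B)+\Pr(A)\Pr(B)$.

The joint law of the two events is the table $w$ with $g$ added to one entry. So their covariance differs in absolute value from $|D|$ by at most $g$. With $u=x_\sigma y_\tau$ we also have $\Pr(A)\Pr(B)\le u+2g$. Put $E=|D|+Kg$, where $K\ge4$. These facts and (6) give
$$|D'|\le2(u+E)(|D|+g)+g',\qquad g'\le2(u+E)g,$$
and hence
$$E'\le2(1+2/K)(u+E)E. \tag{12}$$

Fix $\beta\in(\frac12,\frac23]$ and let $\omega=(x_-x_+y_-y_+)^\beta$. Weights of this form are used for a single user in [8]. Comparing with a receiver that is given neither of $V_1,V_2$, and with one that is given both, we find
$$F_\sigma\bigl(I(P[U])\bigr)\le I(P^{\sigma,\tau}[U])\le I(P^{\sigma,\tau}[U|V])\le F_\sigma\bigl(I(P[U|V])\bigr).$$
That is, $x'_\sigma\ge x_\sigma^2$ and $x'_{-\sigma}\ge x_{-\sigma}(2-x_{-\sigma})\ge x_{-\sigma}(1+x_\sigma)$. The product $x_-x_+$ is thus multiplied by at least $x_\sigma(1+x_\sigma)$, which is at least $2x_\sigma^{3/2}$ and at least $x_-x_+$. The same holds for $y$, so
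$$\omega'\ge4^\beta u\,\omega,\qquad\omega'\ge\omega^2. \tag{13}$$

Choose $K$ so large that $\vartheta:=2(1+2/K)4^{-\beta}<1$. By (12) and (13), the ratio $\rho=E/\omega$ satisfies $\rho'\le\vartheta\rho+3\rho^2$. The open set
$$\mathcal B_\beta=\{\omega>0,\ \rho<(1-\vartheta)/6\}$$
is therefore preserved by all four steps. In it $\rho$, and with it $E\le\rho$, decays geometrically. Let $\mathcal B=\bigcup_\beta\mathcal B_\beta$.

*(ii) Reaching $\mathcal B$.* Let $\mathcal Z$ be the compact set of states with $g=0$ and at most two of $a,b,c,d$ positive. We show that from every state in $\mathcal O\setminus\mathcal Z$ the chain reaches $\mathcal B$ with positive probability.

We first make $a,b,c,d$ all positive. Once positive, each stays so under every step.

Suppose $g>0$. Since the state is in $\mathcal O$, we may assume by symmetry that $c>0$. The steps $(-,-),(+,+),(+,-)$ then have positive probability, and give in turn $a'\ge2cg$, $d'\ge2cg$ and $b'\ge2ad$.

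Suppose $g=0$, and label each kind of output by its position in the table $w$. Under the step $(\sigma,\tau)$, the child lies in row $\sigma$ exactly when both uses do, and in column $\tau$ exactly when both uses do. Outside $\mathcal Z$ at most one entry $w_{\sigma\tau}$ vanishes. The step $(-\sigma,-\tau)$ has positive probability and raises it to at least $2w_{\sigma,-\tau}w_{-\sigma,\tau}>0$.

Now let $abcd>0$, so that all further steps have positive probability. Take the step $(+,-)$ $m$ times, and put $N=2^m$. By (5), the resulting state has
$$z_m=z^N,\qquad a_m=(a+z)^N-z^N,\qquad d_m=(d+z)^N-z^N,\qquad b_m\to1.$$
With $\alpha=(a+z)(d+z)<1$, this gives
$$E\le\alpha^N+Kz^N,\qquad\omega\ge(a_md_mb_m^2)^\beta=(1-o(1))\,\alpha^{\beta N}.$$
Since $z<\sqrt\alpha$, we can choose $\beta\in(\frac12,\frac23]$ with $z<\alpha^\beta$. Then $\rho\to0$, and the state enters $\mathcal B_\beta$.

*(iii) Leaving the vicinity of $\mathcal Z$.* For each state, let $\Phi$ be the sum of the square roots of the probabilities of the sixteen two-step paths from it. This function is continuous.

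In $\mathcal Z$ the table has two entries $w$ and $\bar w=1-w$, and the others vanish. By the row and column rule of (ii), a step of positive probability squares its own entry and keeps the zero entries zero. The two-step paths therefore have probabilities
$$w^3,\quad w(1-w^2),\quad\bar w^3,\quad\bar w(1-\bar w^2).$$
These cannot all equal $\frac14$, so $\Phi<2$ on $\mathcal Z$. Hence $\Phi\le2\gamma$ on an open neighborhood $\mathcal N$ of $\mathcal Z$, for some $\gamma<1$.

Start from a state with contention $g>0$. Contention never exceeds $1$, so a path of $2m$ steps has probability $p\le4^{-m}/g$. Thus $p\le2^{-m}\sqrt{p/g}$, and the paths that stay in $\mathcal N$ have total probability at most
$$2^{-m}(2\gamma)^m/\sqrt g\to0.$$
Applying this at every time, we see that the chain almost surely visits $\mathcal O\setminus\mathcal N$ infinitely often.

The probability of reaching the open set $\mathcal B$ is a lower semicontinuous function of the state. By (ii) it is positive on the compact set $\mathcal O\setminus\mathcal N$, and so it is bounded away from zero there. Lévy's zero–one law now shows that the chain reaches $\mathcal B$ almost surely. ∎
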